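\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\rmd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Analysis of Stochastic Gradient Descent\\ for Interactive Single-Index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) can learn a single-index model from actions that it chooses itself. Rajaraman and Han proved that it does so with near-optimal or best-known sample complexity and regret, both in the initial burn-in phase and in the subsequent learning phase. We give a short, elementary proof of their theorems. A one-line inequality bounds the amount by which the correlation falls short of a target, and a single exponential potential then shows that SGD keeps up with any target curve that rises slowly enough. Each guarantee follows by writing down a curve. The proof needs no epochs, self-normalized martingale inequality, Stein identity, or concentration on the sphere, and it gives slightly better logarithmic factors.
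\end{abstract}

\section{Introduction}\label{sec:intro}

Single-index models are a standard test case for stochastic gradient descent (SGD) on non-convex problems in high dimension \cite{BGJ21}. Their interactive version is called the \emph{ridge bandit}. There is an unknown parameter $\theta^\star\in\bS^{d-1}$ and a known link function $f$. In round $t$ the learner picks an action $a_t\in\bS^{d-1}$ and observes
\[
r_t=f(\ip{\theta^\star,a_t})+\xi_t ,
\]
where $\xi_t$ is noise. When $f$ is flat near zero, it takes a long \emph{burn-in phase} to find an action that correlates well with $\theta^\star$. A \emph{learning phase} follows, in which the problem behaves like a linear bandit \cite{RHJR24}.

Rajaraman and Han \cite{RH26} showed that one algorithm handles both phases. Given an iterate $\theta_t\in\bS^{d-1}$, an exploration level $\sigma_t$ and a learning rate $\eta_t$, it draws $Z_t$ uniformly from the unit vectors orthogonal to $\theta_t$ and sets
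\begin{equation}\label{eq:sgd}
\begin{gathered}
a_t=\sqrt{1-\sigma_t^2}\,\theta_t+\sigma_tZ_t,\\
\theta_{t+1/2}=\theta_t-\eta_t\big(f(\ip{\theta_t,a_t})-r_t\big)f'(\ip{\theta_t,a_t})\,(I-\theta_t\theta_t^\top)a_t,
\qquad
\theta_{t+1}=\frac{\theta_{t+1/2}}{\|\theta_{t+1/2}\|}.
\end{gathered}
\end{equation}
Their analysis splits each change in the \emph{correlation} $m_t=\ip{\theta^\star,\theta_t}$ into a drift, a martingale difference and a normalization error. The sums of these terms are then controlled in four separate arguments, one for each guarantee.

In this paper all four guarantees come from one lemma. We fix a deterministic target curve $b_t$ and follow the \emph{shortfall} $(b_t-m_t)_+$. As long as the shortfall is small, a suitable exponential of it grows in expectation by at most one per round. Markov's inequality then shows that it stays small.

\paragraph{Notation.} Throughout, $d\ge2$, $\varepsilon,\delta\in(0,1)$ and $L=\log(e/\delta)$. We write $x_+=\max\{x,0\}$, $x\wedge y=\min\{x,y\}$, and $\bE_t$ for expectation given everything before the draw of $Z_t$. The function $f$ \emph{has slope at least $g$} on an interval if $f(y)-f(x)\ge g(y-x)$ for all $x\le y$ in that interval. For convex $f$, the symbol $f'$ means the right derivative. Constants in $O,\Omega,\Theta$ depend only on the constants $\gamma_0,\gamma_1,\gamma_2,c_0$ below, and a tilde also hides logarithmic factors.

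\subsection{Main results}

The noise is centered and $1$-subGaussian: given the past and $a_t$, we have $\bE e^{s\xi_t}\le e^{s^2/2}$ for all real $s$. The assumptions on the link are those of \cite{RH26}.

\begin{assumption}\label{as:f}
The function $f:[-1,1]\to[-1,1]$ is non-decreasing, and $0<\gamma_1\le f'\le\gamma_2$ on $[1-\gamma_0,1]$. We may take $0<\gamma_0\le0.1$ and $\gamma_2\ge1$.
\end{assumption}

From a warm start, nothing more is needed.

\begin{theorem}[Learning phase]\label{thm:learning}
Let Assumption~\ref{as:f} hold, and run \eqref{eq:sgd} from $m_1\ge1-\gamma_0/4$.
\begin{enumerate}
\item (Pure exploration) There is a schedule with $\eta_t=\Theta(\frac dt\wedge\frac1{dL})$ and $\sigma_t^2=\gamma_0/4$, and a time $T=O(d^2L/\varepsilon)$, such that $m_T\ge1-\varepsilon$ with probability at least $1-\delta T$.
\item (Regret minimization) There is a schedule with $\eta_t=\Theta(\frac1{\sqrt{Lt}}\wedge\frac1{dL})$ and $\sigma_t^2=\Theta(d\sqrt{L/t}\wedge1)$ such that for every $T$, with probability at least $1-\delta T$,
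\[
\sum_{t=1}^T\big(f(1)-f(m_t)\big)=O\big(d\sqrt{LT}\big).
\]
The same bound holds with $\ip{\theta^\star,a_t}$ in place of $m_t$.
\end{enumerate}
\end{theorem}

Either of the next two conditions is enough to reach the warm start.

\begin{assumption}\label{as:glb}
$f'\ge c_0$ on $[0,1]$, for a constant $c_0>0$.
\end{assumption}

\begin{assumption}\label{as:convex}
$f$ is convex on $[0,1]$.
\end{assumption}

\begin{theorem}[Burn-in phase]\label{thm:burnin}
Let Assumption~\ref{as:f} hold, and run \eqref{eq:sgd} with $\sigma_t^2=\gamma_0/4$ from $m_1\ge1/\sqrt d$. In each case below there are learning rates and a time $T$ such that $m_T\ge1-\gamma_0/8$ with probability at least $1-\delta T$.
\begin{enumerate}
\item Under Assumption~\ref{as:glb}: $\eta_t=\Theta(\frac1{dL})$ and $T=O(d^2L\log d)$.
\item Under Assumption~\ref{as:convex}: $\eta_t$ is given in Section~\ref{sec:convex}, and
\[
T=O\Big(d^2L\int_{1/(2\sqrt d)}^{1/2}\frac{m}{f'(m)^2}\rmd m\Big).
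\]
\end{enumerate}
\end{theorem}

All schedules are deterministic and do not depend on $\theta^\star$. These statements contain Theorems 1.3 and 1.6 of \cite{RH26}. There the logarithmic factor is $\log^2(d/\varepsilon\delta)$ or $\log^2(d/\delta)$, the burn-in ends at correlation $1-\gamma_0/4$, and the integral extends to $1-\gamma_0/4$.

We have corrected one misprint. Theorem 1.6(1) of \cite{RH26} displays $\eta_t=\widetilde\Theta(1/d^2)$, while its proof (their Lemma 4.1) uses $\eta_t=\widetilde\Theta(1/d)$, as we do. Section~\ref{sec:discussion} shows that the displayed rate cannot work.

Running the two phases in turn gives Corollary 1.7 of \cite{RH26}.

\begin{corollary}[Overall sample complexity and regret]\label{cor:overall}
Let Assumption~\ref{as:f} and one of Assumptions~\ref{as:glb} and~\ref{as:convex} hold, and put $J=\int_{1/(2\sqrt d)}^{1-\gamma_0/2}m f'(m)^{-2}\rmd m$. With random initialization, a hypothesis test and suitable schedules, SGD achieves either of the following with probability at least $1-\delta T$.
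\begin{enumerate}
\item (Pure exploration) $m_T\ge1-\varepsilon$ at a time $T=\widetilde O(d^2J+d^2/\varepsilon)$.
\item (Regret minimization) $\sum_{t\le T}(f(1)-f(m_t))=\widetilde O(\min\{T,\,d^2J+d\sqrt T\})$, for any given $T$.
\end{enumerate}
\end{corollary}

\subsection{Related work}

\paragraph{Single-index models and ridge bandits.} The algorithm and the theorems are due to \cite{RH26}, whose proof is the only earlier one we know. Our learning rates are continuously varying versions of theirs. For i.i.d.\ data, Ben Arous, Gheissari and Jagannath \cite{BGJ21} had compared the correlation of spherical SGD with a deterministic recursion, bounding the martingale and normalization terms separately. Burn-in costs for quadratic and polynomial links were studied in \cite{LH21,HHK+21}. The general theory is in \cite{RHJR24}, which describes an achievable trajectory by a differential equation of the form $\mathrm{d}(x^2)/\mathrm{d}t\approx f'(x)^2/d^2$. Our burn-in target is a rescaled solution of that equation.

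\paragraph{Exponential potentials.} The probabilistic method we use is classical. Our inequality for the shortfall has the form of Lindley's recursion for waiting times in a queue \cite{Lin52}. Kingman \cite{Kin64} bounded such waiting times by exponential moments, and Hajek \cite{Haj82} developed the method for general processes with drift. See \cite{LW13} for drift that depends on the state.

\paragraph{High-probability analysis of stochastic approximation.} Recursive bounds on moment generating functions have been used for incremental PCA \cite{BDF13} and strongly convex SGD \cite{HLPR19}. Stopping a process when it crosses a moving threshold is central to the framework of \cite{CSWY20}, and \cite{PRS25} gives general time-uniform bounds from a warm start. We invoke none of these results. Our contribution is the reduction of \eqref{eq:sgd} to a recursion for the shortfall, together with a scaling under which one potential covers both phases.

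\subsection{Organization}

Section~\ref{sec:update} proves the tracking lemma. Sections~\ref{sec:learning} and~\ref{sec:burnin} choose the target curves for the two phases, and Section~\ref{sec:discussion} comments on the argument. The appendix contains the proof of the corollary and one Taylor estimate.

\section{Analysis of the SGD update}\label{sec:update}

Assumption~\ref{as:f} is in force from now on, and $0<\sigma_t^2\le\gamma_0$. Put
\[
\rho_t=\sqrt{1-\sigma_t^2},\qquad h_t=\eta_t\sigma_tf'(\rho_t),\qquad X_t=\ip{\theta^\star,Z_t},\qquad Y_t=r_t-f(\rho_t).
\]
Note that $\rho_t\ge1-\sigma_t^2$, so $f'(\rho_t)\in[\gamma_1,\gamma_2]$. Since $\ip{\theta_t,a_t}=\rho_t$, the update reads $\theta_{t+1/2}=\theta_t+h_tY_tZ_t$. The norm $n_t=(1+h_t^2Y_t^2)^{1/2}$ of this vector lies between $1$ and $1+h_t^2Y_t^2/2$. Hence, for every target $b\ge0$,
\begin{equation}\label{eq:shortfall}
(b-m_{t+1})_+=\frac{(bn_t-m_t-h_tX_tY_t)_+}{n_t}\le\Big(b-m_t-h_tX_tY_t+\frac b2h_t^2Y_t^2\Big)_+ .
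\end{equation}
This holds for every value of the noise, and it is all we need to know about normalization. The two random terms on the right are handled together by a Taylor expansion, carried out in Appendix~\ref{app:moment}.

\begin{lemma}[Exponential moment]\label{lem:moment}
There is a numerical constant $K\ge1$ with the following property. Suppose that $m_t\ge0$ and that $f$ has slope at least $g\ge0$ on $[\rho_tm_t,1]$. Then for $0\le u\le1\wedge\frac{\sigma_tg}{4K}$ and $0\le v\le\frac18$,
\[
\bE_t\exp\big(-uX_tY_t+vY_t^2\big)\le\exp\Big(-\frac{u\sigma_tg}{4d}(1-m_t)+Kv\Big).
\]
\end{lemma}

When $m_t$ is near $b$, a step therefore gains about $h_t\sigma_tg(1-b)/d$ and loses about $bh_t^2$. The next lemma takes $h_t$ small enough for the gain to dominate, and lets the target rise at a fraction of the gain. Fix
\[
c=\frac1{16K\gamma_2^2},\qquad N=\frac{8d^2L}{c}=\Theta(d^2L).
\]

\begin{lemma}[Tracking]\label{lem:track}
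Let $b_t\in[1/\sqrt d,1)$, $g_t\ge0$ and $\sigma_t$ be deterministic, and put $\ell_t=b_t-\frac{1-b_t}{4\sqrt d}$. Suppose that for every $t<T$,
\begin{enumerate}
\item[(i)] $f$ has slope at least $g_t$ on $[\rho_t\ell_t,1]$;
\item[(ii)] $\displaystyle\frac1{1-b_{t+1}}-\frac1{1-b_t}\le\frac{\sigma_t^2g_t^2}{Nb_{t+1}}$.
\end{enumerate}
Run \eqref{eq:sgd} from $m_1\ge b_1$ with
\begin{equation}\label{eq:rate}
\eta_t=\frac{c}{f'(\rho_t)}\cdot\frac{g_t(1-b_{t+1})}{dL\,b_{t+1}} .
\end{equation}
Then, with probability at least $1-\delta T$, we have $m_t\ge\ell_t$ for all $t\le T$.
\end{lemma}

The lower bound $\ell_t$ is close to the target at both ends of the range:
\begin{equation}\label{eq:ell}
\ell_t\ge\tfrac34b_t,\qquad 1-\ell_t\le2(1-b_t).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Define
\[
\Phi_t=\exp\big(\lambda_t(b_t-m_t)_+\big),\qquad\lambda_t=\frac{4L\sqrt d}{1-b_t}.
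\]
Then $\Phi_1=1$, and $m_t<\ell_t$ exactly when $\Phi_t>e^L$. We claim that for $t<T$,
\begin{equation}\label{eq:potential}
\bE_t\Phi_{t+1}\le1+\Phi_t\qquad\text{whenever }m_t\ge\ell_t.
\end{equation}
This suffices. If $\tau$ is the first time that $m_t<\ell_t$, then \eqref{eq:potential} gives $\bE\Phi_{T\wedge\tau}\le T$, and Markov's inequality gives $\bP(\tau\le T)\le Te^{-L}\le\delta T$.

To prove \eqref{eq:potential}, write $b=b_{t+1}$ and $\lambda=\lambda_{t+1}$, and drop the index $t$ from $m,\sigma,g,h$. We have $m\ge0$ by \eqref{eq:ell}, and $g\le\gamma_2$ by (i) and Assumption~\ref{as:f}. By \eqref{eq:rate},
\[
h=\frac{c\sigma g(1-b)}{dLb},\qquad\text{and we set}\qquad\alpha:=\frac{h\sigma g}{8d}=\frac{\sigma^2g^2(1-b)}{Nb}\le1 .
\]
Multiplying (ii) by $1-b$ gives
\begin{equation}\label{eq:speed}
1-b\ge(1-\alpha)(1-b_t),\qquad\text{or equivalently}\qquad(1-\alpha)\lambda\le\lambda_t.
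\end{equation}
Lemma~\ref{lem:moment} applies with $u=\lambda h$ and $v=\lambda bh^2/2$, because
\[
u=\frac{4c\sigma g}{b\sqrt d}\le4c\sigma g\le\frac14\wedge\frac{\sigma g}{4K},\qquad v=\frac u2\,bh\le\frac18 .
\]
Moreover $Kv=(4Kc/L)\,\lambda\alpha(1-b)\le\lambda\alpha(1-b)$. So \eqref{eq:shortfall}, the inequality $e^{x_+}\le1+e^x$, and Lemma~\ref{lem:moment} give
\begin{align*}
\bE_t\Phi_{t+1}-1&\le\exp\Big(\lambda\big[b-m-2\alpha(1-m)+\alpha(1-b)\big]\Big)\\
&=\exp\Big(\lambda\big[(1-2\alpha)(1-m)-(1-\alpha)(1-b)\big]\Big)\\
&\le\exp\big(\lambda(1-\alpha)^2(b_t-m)\big)\le\Phi_t .
\end{align*}
The last line uses $1-2\alpha\le(1-\alpha)^2$ and the two forms of \eqref{eq:speed}, in that order.
\end{proof}

\section{Analysis of the learning phase}\label{sec:learning}

We apply Lemma~\ref{lem:track} with $g_t=\gamma_1$, $\sigma_t^2\le\gamma_0/4$ and $b_t=1-\varepsilon_t$, where $\varepsilon_t$ decreases from $\varepsilon_1=\gamma_0/4$. By \eqref{eq:ell} we have $\rho_t\ell_t\ge(1-\gamma_0/4)(1-\gamma_0/2)\ge1-\gamma_0$, so (i) holds. Condition (ii) holds as soon as
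\begin{equation}\label{eq:learn}
\frac1{\varepsilon_{t+1}}-\frac1{\varepsilon_t}\le\frac{\sigma_t^2\gamma_1^2}{N}.
\end{equation}
The learning rate \eqref{eq:rate} is $\Theta(\varepsilon_{t+1}/(dL))$. The conclusion is that, with probability at least $1-\delta T$, we have $1-m_t\le2\varepsilon_t$ for all $t\le T$.

\subsection{Pure exploration}

Take
\[
\sigma_t^2=\frac{\gamma_0}4,\qquad\frac1{\varepsilon_t}=\frac4{\gamma_0}+\frac{\gamma_0\gamma_1^2(t-1)}{4N}.
\]
Then \eqref{eq:learn} is an equality. We have $\varepsilon_t=\Theta(1\wedge d^2L/t)$, so $\eta_t=\Theta(\frac dt\wedge\frac1{dL})$, and $2\varepsilon_T\le\varepsilon$ at a time $T=O(d^2L/\varepsilon)$. This proves Theorem~\ref{thm:learning}(1).

\subsection{Regret minimization}

Take
\[
\sigma_t^2=\varepsilon_t,\qquad\frac1{\varepsilon_t^2}=\frac{16}{\gamma_0^2}+\frac{\gamma_1^2(t-1)}{N}.
\]
Then $\varepsilon_{t+1}^{-1}-\varepsilon_t^{-1}\le\varepsilon_t(\varepsilon_{t+1}^{-2}-\varepsilon_t^{-2})=\varepsilon_t\gamma_1^2/N$, which is \eqref{eq:learn}. Now $\varepsilon_t=\Theta(1\wedge d\sqrt{L/t})$, so the schedules have the stated order. When $1-m_t\le2\varepsilon_t$, the action also satisfies
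\[
1-\ip{\theta^\star,a_t}=\tfrac12\|\theta^\star-a_t\|^2\le\|\theta^\star-\theta_t\|^2+\|\theta_t-a_t\|^2=2(1-m_t)+2(1-\rho_t)\le6\varepsilon_t .
\]
Assumption~\ref{as:f} gives $f(1)-f(x)\le\max\{\gamma_2,2/\gamma_0\}(1-x)$ on $[-1,1]$. Both regret sums are therefore $O(\sum_{t\le T}\varepsilon_t)=O(d\sqrt{LT})$. This proves Theorem~\ref{thm:learning}(2).

\section{Analysis of the burn-in phase}\label{sec:burnin}

Assumptions~\ref{as:glb} and~\ref{as:convex} serve only to bound the slope of $f$ from below, so we treat them together.

\begin{lemma}[Burn-in from a slope bound]\label{lem:burnin}
Let $g:(0,\frac12]\to[0,\infty)$ be non-decreasing, and suppose that $f$ has slope at least $g(x)$ on $[x,1]$ for each $x$. Suppose also that
\[
I_g:=\int_{1/(2\sqrt d)}^{1/2}\frac{x}{g(x)^2}\rmd x<\infty .
\]
Then there are a time $T=O(d^2LI_g)$, targets $b_1<\dots<b_T$ and learning rates $\eta_t=\Theta\big(\frac{g(b_{t+1}/2)}{dL\,b_{t+1}}\big)$ for which SGD, run with $\sigma_t^2=\gamma_0/4$ from $m_1\ge1/\sqrt d$, has $m_T\ge1-\gamma_0/8$ with probability at least $1-\delta T$.
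\end{lemma}

\begin{proof}
Let $C=2^{13}/\gamma_0^3$ and $T=1+\lceil CNI_g\rceil$. Since $g\le\gamma_2$, we have $I_g=\Omega(1)$ and hence $T=O(d^2LI_g)$. Choose
\[
1/\sqrt d=b_1<b_2<\dots<b_T=1-\gamma_0/16
\]
so that $x/g(x)^2$ has the same integral over each interval $[b_t/2,b_{t+1}/2]$. Put $g_t=g(b_{t+1}/2)$. As $g$ is non-decreasing,
\begin{equation}\label{eq:increment}
\frac{b_{t+1}^2-b_t^2}{8g_t^2}\le\int_{b_t/2}^{b_{t+1}/2}\frac{x}{g(x)^2}\rmd x\le\frac{I_g}{T-1}\le\frac1{CN}.
\end{equation}

We check the two conditions of Lemma~\ref{lem:track}. By \eqref{eq:increment}, $b_{t+1}^2-b_t^2\le8\gamma_2^2/N\le1/(2d)\le b_t^2/2$, so $b_{t+1}\le\frac54b_t$. Then \eqref{eq:ell} gives $\rho_t\ell_t\ge0.9\cdot\frac34b_t\ge b_{t+1}/2$, which implies (i). Condition (ii) also follows from \eqref{eq:increment}:
\[
\frac{b_{t+1}(b_{t+1}-b_t)}{(1-b_t)(1-b_{t+1})}\le\Big(\frac{16}{\gamma_0}\Big)^2(b_{t+1}^2-b_t^2)\le\Big(\frac{16}{\gamma_0}\Big)^2\frac{8g_t^2}{CN}=\frac{\sigma_t^2g_t^2}{N}.
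\]
The rate \eqref{eq:rate} has the stated order, and $\ell_T\ge1-\gamma_0/8$ by \eqref{eq:ell}.
\end{proof}

\subsection{Link function with derivative lower bound}

Under Assumption~\ref{as:glb}, take $g(x)=c_0x$. Then $\eta_t=\Theta(\frac1{dL})$ and $I_g=(\log d)/(2c_0^2)$. This proves Theorem~\ref{thm:burnin}(1).

\subsection{Convex link function}\label{sec:convex}

Under Assumption~\ref{as:convex}, $f'$ is non-decreasing and $f$ has slope at least $f'(x)$ on $[x,1]$. Take $g=f'$; if $I_g=\infty$, there is nothing to prove. Lemma~\ref{lem:burnin} gives Theorem~\ref{thm:burnin}(2), with $\eta_t=\Theta\big(f'(x_t)/(dLx_t)\big)$ at the points $x_t=b_{t+1}/2$.

\section{Discussion}\label{sec:discussion}

\paragraph{Comparison with the original proof.} Three difficulties in \cite{RH26} disappear.

First, the convex case needs a normalization error proportional to the correlation. In \cite{RH26} this requires truncating the noise, checking that $\ip{\theta^\star,\theta_{t+1/2}}\ge0$, and controlling a discounted martingale in each of $d-1$ epochs. In \eqref{eq:shortfall} the error is proportional to the deterministic target, with no side condition.

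Second, the drift vanishes as $m_t\to1$, and each of Lemmas 3.1, 3.2, 4.1 and 4.2 of \cite{RH26} treats the time before and after a hitting time separately. We keep the factor $1-m_t$ in the drift, so one computation covers every $m_t\ge\ell_t$. The resulting contraction also absorbs the growth of $\lambda_t$, which removes the need for epochs.

Third, the one-step estimates in \cite{RH26} use a spherical Stein identity and a comparison between spherical and Gaussian marginals, and they are summed with the self-normalized inequality of \cite{WWR23}. Here a second moment, a Taylor expansion and Markov's inequality suffice.

\paragraph{The learning rate under Assumption~\ref{as:glb}.} To see that $\widetilde\Theta(1/d^2)$ is a misprint, take $f(x)=x$, no noise, $m_1=1/\sqrt d$ and $\delta=d^{-3}$. Then $|Y_t|\le2$, $\bE_t[X_tY_t]=\sigma_t\bE_tX_t^2$ and $\bE_tX_t^2\le1/(d-1)$, so
\[
\bE_tm_{t+1}^2\le\bE_t(m_t+h_tX_tY_t)^2\le m_t^2+\frac{2\eta_t+4\eta_t^2}{d-1}.
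\]
With $\eta_t=\widetilde O(1/d^2)$ and $T=\widetilde O(d^2)$ this gives $\bE m_T^2=\widetilde O(1/d)$. The probability of a constant correlation at time $T$ then tends to zero.

\paragraph{Other links and exploration rules.} Lemma~\ref{lem:burnin} does not require convexity: for any differentiable link satisfying Assumption~\ref{as:f}, one may take $g(x)=\inf_{x\le y\le1}f'(y)$. Under Assumption~\ref{as:glb}, the choice $g\equiv c_0$ gives $T=O(d^2L)$ with a decreasing learning rate. Like \cite{RH26}, we do not obtain for SGD the sharper bound that \cite{RHJR24} proves for non-convex links with a different algorithm.

The proofs use only that $Z_t$ is a symmetric random unit vector with covariance $(I-\theta_t\theta_t^\top)/(d-1)$. Both theorems therefore remain true when $Z_t$ is a uniformly chosen member of an orthonormal basis of $\theta_t^\perp$, with a random sign.

\appendix

\section{Remaining proofs}

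\subsection{Proof of Corollary~\ref{cor:overall}}

Let $T_0$ be the time in Theorem~\ref{thm:burnin}. Since $f'\le\gamma_2$ on $[1-\gamma_0,1-\gamma_0/2]$, we have $J=\Omega(1)$. Thus $T_0=\widetilde O(d^2J)$ under either assumption. In \cite{RH26} the initialization is certified by a test from \cite{RHJR24}. To stay self-contained, we use the standard device of repeating the run and testing the outputs.

For a uniform $\theta\in\bS^{d-1}$, the probability that $\ip{\theta^\star,\theta}\ge1/\sqrt d$ is positive for each $d\ge2$, and it tends to $\bP(\mathcal N(0,1)\ge1)$. It is therefore at least a numerical constant $p>0$. Run the burn-in from each of $k=\lceil L/p\rceil$ independent uniform points. With probability at least $1-\delta$, one of these points has correlation at least $1/\sqrt d$. By Theorem~\ref{thm:burnin}, the first such run ends with correlation at least $1-\gamma_0/8$, except with probability $\delta T_0$.

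Now play each of the $k$ outputs $n$ times, and keep the output $\widehat\theta$ with the largest average reward. Let $\kappa=\gamma_0\gamma_1/16$. By the Chernoff bound, all averages are within $\kappa$ of their means except with probability $2ke^{-n\kappa^2/2}$. This is at most $\delta$ for a suitable $n=O(L)$ with $n\ge3$. On these events,
\[
f(\ip{\theta^\star,\widehat\theta})\ge f(1-\gamma_0/8)-2\kappa\ge f(1-\gamma_0/4).
\]
Since $f$ is non-decreasing, and strictly increasing on $[1-\gamma_0,1]$, it follows that $\ip{\theta^\star,\widehat\theta}\ge1-\gamma_0/4$.

This stage takes $B=k(T_0-1+n)=\widetilde O(d^2J)$ rounds and fails with probability at most $\delta(T_0+2)\le\delta B$. Each round costs regret at most $2$, which settles the regret bound when $T\le B$. For $T>B$, apply Theorem~\ref{thm:learning} from $\widehat\theta$ with horizon $T-B$. The total failure probability is at most $\delta T$, and both claims follow. \qed

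\subsection{Proof of Lemma~\ref{lem:moment}}\label{app:moment}

Drop the index $t$, and write $\bE$ for $\bE_t$. The variable $X$ is symmetric, with $|X|\le1$ and
\[
\bE X^2=\frac{1-m^2}{d-1}\ge\frac{1-m}{d}.
\]
We have $Y=f(\rho m+\sigma X)-f(\rho)+\xi$, where $\rho m+\sigma X=\ip{\theta^\star,a}\in[-1,1]$. Since $\bE X=\bE[X\xi]=0$,
\[
\bE[XY]=\bE\big[X\big(f(\rho m+\sigma X)-f(\rho m)\big)\big]\ge\tfrac12\sigma g\,\bE X^2 .
\]
Indeed, the integrand is non-negative by monotonicity, and it is at least $\sigma gX^2$ when $X>0$.

Next, for an independent standard Gaussian $G$,
\[
\bE[e^{\xi^2/4}\mid Z]=\bE[e^{\xi G/\sqrt2}\mid Z]\le\bE e^{G^2/4}=\sqrt2 .
\]
As $|Y|\le|\xi|+2$, the quantity $Y^2e^{|Y|+Y^2/8}$ is at most a numerical multiple of $e^{\xi^2/4}$. Hence $\bE[Y^2e^{|Y|+Y^2/8}\mid Z]\le K$ for a numerical constant $K\ge1$.

For real $x$ and $y\ge0$ we have $e^{x+y}\le e^x+ye^{x+y}\le1+x+(x^2+y)e^{|x|+y}$. Take $x=-uXY$ and $y=vY^2$, so that $|x|+y\le|Y|+Y^2/8$. Then
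\[
\bE e^{-uXY+vY^2}\le1-\tfrac12u\sigma g\,\bE X^2+K\big(u^2\,\bE X^2+v\big)\le1-\frac{u\sigma g}{4d}(1-m)+Kv,
\]
where the second step uses $Ku\le\sigma g/4$. The lemma follows from $1+z\le e^z$. \qed

\end{document}
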